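# Global Optimization of Chance-Constrained DC Optimal Power Flow with Generation Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Uncertain renewable generation requires operators to choose generator set points and participation factors so that all security limits hold jointly with a prescribed probability $1-\eta$. The resulting joint chance-constrained DC optimal power flow problem is non-convex, and known efficient methods do not guarantee a solution close to the global optimum. This paper determines the complexity of approximating it. For Gaussian fluctuations, we give an importance sampling algorithm whose output is feasible and costs, up to an arbitrarily small tolerance, no more than the global optimum at risk level $(1-\varepsilon)\eta$. Its running time is $\exp(O(\varepsilon^{-1/4}\ln^2(1/\varepsilon)))$ times a polynomial in the grid size and $\ln(1/\eta)$. The problem is NP-hard already with two random loads, and the exponent $1/4$ is optimal under the randomized exponential time hypothesis. The algorithm rests on approximating the feasible set by a union of convex sets whose number depends only on $\varepsilon$. Such an approximation exists for every log-concave distribution, where the optimal exponent is $1/2$.

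**Index Terms**—chance-constrained optimization, optimal power flow, importance sampling, computational complexity

## I. Introduction

Wind and solar plants make power injections uncertain at the moment when the dispatch is fixed. Automatic generation control (AGC) absorbs the resulting imbalance by splitting it among generators according to their participation factors. The operator must therefore choose set points and participation factors that are cheap and keep the grid secure.

The *joint chance-constrained* optimal power flow problem (JCC-OPF) formalizes this task. It minimizes the expected cost while all $J$ line and generator limits hold simultaneously with probability at least $1-\eta$ [2], [4]. Under the direct current (DC) model with Gaussian fluctuations, several simpler problems are convex. These include a chance constraint on one limit [3], on both sides of one limit [5], and on all limits when the participation factors are fixed [6]. Further sufficient conditions appear in [7]. Once the participation factors are optimized, they multiply the uncertainty and the joint constraint loses convexity.

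Convex approximations [8] restore tractability at the price of conservatism. The union bound, for example, can lose a factor $J$ in risk. The scenario approach [9] guarantees feasibility with a number of scenarios proportional to $1/\eta$. Lukashevich et al. [1], whose work is our starting point, reduced this number by importance sampling for a fixed balancing rule, and [10] reduces scenarios in the presence of AGC. Other techniques for rare violations are developed in [11]–[13]. The cost guarantees of these methods, where available, are asymptotic or refer to a substantially stricter problem.

The closest work on the problem itself is that of Peña-Ordieres et al. [4]. Their method optimizes the participation factors with little conservatism in practice, but it guarantees only a stationary point of a sampled problem. Mixed-integer sample approximations [14] approach the global optimum, but take exponential time in the worst case. To our knowledge, it has remained open whether conservatism can be removed in polynomial time. The hardness results for finite distributions [15] and exact volume computation [16] do not settle this.

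Our contributions are the following.

1. We give an approximation scheme for Gaussian JCC-OPF with AGC (Theorem III.7). It loses only a factor $1-\varepsilon$ in risk, for arbitrary grids and covariances. Its running time is polynomial in the grid size and $\ln(1/\eta)$, with a degree independent of $\varepsilon$.
2. We prove that the problem is NP-hard and that the exponent $1/4$ in our running time is optimal under the randomized exponential time hypothesis (Theorem IV.4).
3. We show that a single convex program loses at most a factor $3$ in risk, and that $3$ is optimal (Theorem III.2).
4. We extend the convex decomposition to all log-concave distributions, with the optimal exponent $1/2$, and the algorithm to any fixed number of control areas or periods (Theorems V.1 and V.2).

We use several known tools. The main ones are Ehrhard's inequality [17], the ALOE sampler [18], [19] employed in [1], and the conditional gradient formula for Gaussian probabilities [20]. Enumerating linearizations of a concave term is standard in global optimization [21]. The entropy of convex functions goes back to [22], and our cutting-plane loop is of bundle type [23]. Measuring accuracy by a relative change in risk follows, for example, [24].

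Section II states the problem. Section III presents and analyzes the algorithm. Section IV constructs hard test cases, Section V gives the extensions, and Section VI concludes.

## II. Background and Problem Setup

### A. Notation

Consider a grid with $n$ buses. In the DC model, line flows are linear in the injections $p\in\mathbb R^n$, so the security limits form a system $Wp\le b$ with $J$ rows. Let $\xi$ be the vector of fluctuations, $x$ the scheduled net injections and $\alpha$ the participation factors. Under AGC,
$$p=x+\xi-\alpha\,\mathbf 1^\top\xi,\qquad \mathbf 1^\top x=0,\quad \mathbf 1^\top\alpha=1 .$$
The dispatch $u=(x,\alpha)$ ranges over a polytope $U$, which encodes these two equations and any other deterministic constraints. Until Section V, $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma$ may be singular.

**Table I: Paper notation.**

| Symbol | Meaning |
|---|---|
| $\phi,\ \Phi,\ Q=1-\Phi$ | standard normal PDF, CDF and tail |
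| $R(u)=1-\mathbb P(Wp\le b)$ | risk of the dispatch $u$ |
| $X(\eta)=\{u\in U:R(u)\le\eta\}$ | feasible set |
| $T,\ \zeta$ | normalized imbalance and residual noise |
| $\varepsilon,\ \kappa,\ \delta$ | tolerances in risk, cost and confidence |

### B. Problem Setup

For $0<\eta\le 1/2$, the JCC-OPF problem is
$$\mathrm{OPT}(\eta)=\inf\{\mathrm{cost}(u):u\in X(\eta)\}.\tag{1}$$
The cost is linear or convex quadratic, which covers the expected value of a convex quadratic generation cost. This is the model of [4]. The model of [1] is the case where $\alpha$ is fixed at the slack bus.

We seek $u\in X(\eta)$ with $\mathrm{cost}(u)\le \mathrm{OPT}((1-\varepsilon)\eta)+\kappa$. To measure non-convexity, let $\chi(\eta,\varepsilon)$ be the least number of convex sets whose union contains $X((1-\varepsilon)\eta)$ and is contained in $X(\eta)$.

### C. Known Results

*Ehrhard's inequality* [17]. Let $\mathbb G$ be the standard Gaussian measure. For convex sets $A,A'$ of positive measure and $\lambda\in(0,1)$,
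$$\Phi^{-1}\big(\mathbb G(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(\mathbb G(A))+(1-\lambda)\Phi^{-1}(\mathbb G(A')).$$

*Prékopa's theorem* [6]. Integrating a log-concave function over some of its variables gives a log-concave function.

*ALOE* [18, Theorem 1 and Corollary 1]. To estimate the probability of a union of $J$ Gaussian half-space events, pick an event proportionally to its probability and sample conditionally on it. Return the union bound divided by the number of events that occur. This estimator is unbiased, and its squared coefficient of variation is at most $J-1$. A median of means therefore has relative error at most $\beta$ with probability $1-\delta$ after $O(J\beta^{-2}\ln(2/\delta))$ samples.

*Gaussian tails.* The ratio $\phi/Q$ is increasing, so $Q(h)e^{h^2/2}$ is decreasing. Also, $\phi(h)/Q(h)\le h+1$ for $h\ge0$. Hence, for $L,\tau\ge0$,
$$Q(h-\tau)\le e^{\tau(L+1)}Q(h)\qquad\text{for all }h\le L.\tag{2}$$

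## III. Algorithm

### A. Idea and Sketch

The algorithm has three steps.

First, we condition on the total imbalance. The conditional failure probability turns out to be convex in the dispatch wherever it is at most $1/2$. For a feasible dispatch, it can exceed $1/2$ only in the two tails of the imbalance.

Second, we linearize the failure probability in the tails around a guessed concave profile. The linearization error is quadratic, so the guess only needs accuracy $\sqrt\varepsilon$. About $\varepsilon^{-1/4}$ linear pieces achieve this, whatever the grid and the risk level. Each guess gives a convex program.

Finally, we solve each convex program by cutting planes computed with importance sampling.

### B. Inner Approximation

Let $\sigma^2=\mathbf 1^\top\Sigma\mathbf 1$ and $T=-\mathbf 1^\top\xi/\sigma$. If $\sigma=0$, let $T$ be an independent standard normal variable. Write $\xi=cT+\xi'$ with $c=\mathbb E[\xi T]$, so that $\xi'$ is independent of $T$. The event $Wp\le b$ becomes
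$$\zeta\le z(u,T),\qquad \zeta=W\xi',\quad z(u,t)=b-W\big(x+(c+\sigma\alpha)t\big).\tag{3}$$
The map $z$ is affine in each argument separately. Define
$$F(z)=\mathbb P(\zeta\le z),\qquad H=\Phi^{-1}\circ F,\qquad h_u(t)=H(z(u,t)).$$
Then $R(u)=\int Q(h_u(t))\phi(t)\,dt$. Infinite values are allowed, and we call a function concave if its hypograph is convex.

**Lemma III.1.** *The function $H$ is concave, and $h_u(t)$ is concave in $u$ and in $t$ separately. If $R(u)\le\eta<1/2$, then $h_u(t)>0$ for $|t|<Q^{-1}(\eta)$.*

*Proof.* Write $\zeta=Vg$ with $g$ standard normal, and let $A_z=\{g:Vg\le z\}$. Since $\lambda A_z+(1-\lambda)A_{z'}\subset A_{\lambda z+(1-\lambda)z'}$, Ehrhard's inequality gives the concavity claims.

The planar set $K_u=\{(t,s):s\le h_u(t)\}$ is convex and has Gaussian measure $1-R(u)$. If it missed a point of norm less than $Q^{-1}(\eta)$, it would lie in a half-plane of measure less than $1-\eta$. So it contains the open disc of that radius. ∎

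**Theorem III.2.** *Let $r=Q^{-1}(\eta/3)$. The set*
$$C=\Big\{u\in U:\ h_u(t)\ge0\ \text{ for }|t|<r,\quad \int_{-r}^rQ(h_u(t))\phi(t)\,dt\le\eta/3\Big\}$$
*is convex, and $X(\eta/3)\subset C\subset X(\eta)$. No choice of convex set achieves a constant below $3$ for all instances and all $\eta$.*

*Proof.* Since $Q$ is convex and decreasing on $[0,\infty)$, Lemma III.1 gives convexity and the first inclusion. The second inclusion follows from $\mathbb P(|T|\ge r)=2\eta/3$.

For optimality, let $S$ be standard normal and independent of $T$. On the triangle $\alpha_1,\alpha_2\ge0$, $\alpha_1+\alpha_2\le1$, consider the limits
$$\alpha_1(T-r)\le0,\qquad \alpha_2(T+r)\ge0,\qquad S\le r+r(\alpha_1+\alpha_2).$$
They fit Problem (1) if $U$ imposes $x_1=-r\alpha_1$, $x_2=r\alpha_2$, $x_3=\alpha_1+\alpha_2$ and $\alpha_3=0$, with a fourth unit restoring balance. As $r\to\infty$, the three vertices have risk $(1+o(1))Q(r)$. Interior points near the origin have risk $(3-o(1))Q(r)$. ∎

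### C. Reduction to Convex Programs

In this subsection, $\eta<1/2$ and $\varepsilon\le1/50$. Put
$$r=Q^{-1}(\eta),\quad B=Q^{-1}(\varepsilon),\quad L=Q^{-1}(\varepsilon\eta),\quad \tau=L/\lceil 2L^2/\varepsilon\rceil .$$
Then $2\le B\le L$ and $\varepsilon/(3L)\le\tau\le\varepsilon/(2L)$. The *nodes* are the points $t_j=j\tau$ in $[-L,L]$. They have weights $\pi_j=\tau\phi(t_j)$, and we set
$$\hat R(u)=\sum_j\pi_jQ(h_u(t_j)).$$

**Lemma III.3.** *We have $\sum_j\pi_j\le e^\varepsilon$, and every dispatch satisfies*
$$e^{-\varepsilon}\hat R(u)\le R(u)\le e^{\varepsilon}\hat R(u)+2\varepsilon\eta .$$

*Proof.* Each of the two cells of length $\tau$ adjacent to $t_j$ has probability between $e^{-\varepsilon}\pi_j$ and $e^\varepsilon\pi_j$. This gives the first claim.

By Lemma III.1, $\rho=Q\circ h_u$ is nonincreasing on a left half-line and nondecreasing on its complement, where either part may be empty. Assign to each node in the left part the cell on its left, and to each other node the cell on its right. These cells are distinct, and $\rho\ge\rho(t_j)$ on the cell of $t_j$. The lower bound follows.

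On each cell in $[-L,L]$, $\rho$ is at most its larger endpoint value. The node values first decrease and then increase, so these endpoints can be chosen distinct. Adding $\mathbb P(|T|>L)=2\varepsilon\eta$ gives the upper bound. ∎

The next lemma is an explicit form of the entropy bound for convex functions.

**Lemma III.4.** *Let $B,K\ge2$, $0<\beta\le1/2$ and $\Lambda=\ln(BK/\beta)$. There is an explicit family of $\exp(O(\beta^{-1/2}(B+\Lambda)\Lambda))$ functions with the following property. Every convex $K$-Lipschitz function $\psi:I\to[0,B]$ on a closed interval $I\subset[0,1]$ is uniformly within $\beta$ of a member.*

*Proof.* Let $\psi'$ be a selection of subgradients with $|\psi'|\le K$. Where $\psi'\ge0$, both terms of $\psi+\ln(\psi'+\beta)$ are nondecreasing. Split this part of $I$ into $O((B+\Lambda)/\sqrt\beta)$ groups on which the sum varies by at most $\sqrt\beta$. For $t<t'$ in one group,
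$$(t'-t)\big(\psi'(t')-\psi'(t)\big)\le(e^{\sqrt\beta}-1)\big(\psi(t')-\psi(t)+\beta\big)\le4\beta .$$
Thus one tangent approximates $\psi$ within $4\beta$ on the whole group. The part where $\psi'<0$ is symmetric.

Take the maximum of these tangents and round their coefficients to multiples of $\beta$. The error is at most $5\beta$, and each coefficient has $O((B+K)/\beta)$ possible values. Let the family consist of all such maxima, and replace $\beta$ by $\beta/5$. ∎

A *profile* $a$ labels each node as *regular*, *critical* or *lost*, and assigns a number $a_j\le0$ to each critical node. Let $\bar Q$ be the piecewise linear interpolant of $Q$ at the nodes in $[0,L]$. It is convex, and $Q\le\bar Q\le e^\varepsilon Q$ there by (2).

Let $C_a$ be the set of $u\in U$ for which there are $h_j\in[0,L]$ at regular nodes and $h_j\in[-B,0]$ at critical nodes such that
$$h_j\le H(z(u,t_j))\quad\text{at these nodes},\tag{4}$$
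$$\sum_{\rm regular}\pi_j\bar Q(h_j)+\sum_{\rm critical}\pi_j\big[Q(a_j)-\phi(a_j)(h_j-a_j)\big]+\sum_{\rm lost}\pi_j\le e^{4\varepsilon}\eta.\tag{5}$$
By Lemma III.1, $C_a$ is convex.

**Theorem III.5.** *There is an explicit list $\mathcal A$ of $\exp(O(\varepsilon^{-1/4}\ln^2(1/\varepsilon)))$ profiles, determined by $\eta$ and $\varepsilon$ alone, such that*
$$X(\eta)\subset\bigcup_{a\in\mathcal A}C_a\subset X(e^{8\varepsilon}\eta).$$
*The second inclusion remains true if (4) is relaxed to $h_j\le H(z(u,t_j))+\tau$.*

*Proof.* On $(-\infty,0]$ we have $-1/4\le Q''\le0$. Thus, for $a_j,h\le0$,
$$0\le Q(a_j)-\phi(a_j)(h-a_j)-Q(h)\le(h-a_j)^2/8.\tag{6}$$
The relaxed form of (4), together with (2), gives $Q(h_u(t_j))\le e^\varepsilon Q(h_j)$. By (5) and (6), $\hat R(u)\le e^{5\varepsilon}\eta$. Lemma III.3 then gives $R(u)\le e^{8\varepsilon}\eta$.

For the first inclusion, let $u\in X(\eta)$. Label a node regular if $h_u(t_j)\ge0$, critical if $-B\le h_u(t_j)<0$, and lost otherwise. By Lemma III.1, the labels appear in this order as we move away from zero, and all nodes with $|t_j|<r$ are regular.

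Since $\varepsilon=Q(L)/Q(r)\le e^{-(L^2-r^2)/2}$, the number of nodes in $[r,L]$ is at most
$$1+(L-r)/\tau\le K:=1+6\varepsilon^{-1}\ln(1/\varepsilon).$$
This bound does not depend on $\eta$. Hence there are $O(K^2)$ possible labelings on each side of zero.

On each side, the values $-h_u(t_j)$ at critical nodes form a convex sequence in $[0,B]$. Its linear interpolant, rescaled to $[0,1]$, is $BK$-Lipschitz. Apply Lemma III.4 with $\beta=\sqrt\varepsilon$ and truncate the approximant at zero. This gives numbers $a_j\le0$ with $|a_j-h_u(t_j)|\le\sqrt\varepsilon$. Let $\mathcal A$ contain all combinations of labelings and approximants on the two sides. It has the stated size.

Finally, take $h_j=\min\{h_u(t_j),L\}$ and write $\rho_j=Q(h_u(t_j))$. The factor multiplying $\pi_j$ in (5) is at most

- $e^\varepsilon(\rho_j+\varepsilon\eta)$ at a regular node;
- $(1+\varepsilon)\rho_j$ at a critical node, by (6) and $\rho_j\ge1/2$;
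- $\rho_j/(1-\varepsilon)$ at a lost node.

By Lemma III.3, the left side of (5) is at most $e^{2\varepsilon}(\hat R(u)+\varepsilon\eta)\le e^{4\varepsilon}\eta$. So $u\in C_a$. ∎

### D. Importance Sampling

Only constraint (4) involves a multivariate probability. We first put it in a standard form.

A row with $\zeta_i\equiv0$ gives the linear constraint $z_i(u,t_j)\ge0$, which we keep explicitly. We scale the other rows to unit variance and merge rows whose noises then coincide, keeping the smallest right-hand side. In this subsection, $F$ and $H$ refer to the reduced vector $\zeta$, and $J\ge1$ is its dimension. If no rows remain, no sampling is needed.

The following argument works for any $1\le B\le L$ and $0<\tau<1$. Put $\gamma=\tau/8$ and $G=e^{(B+1)^2/2}$, and define $M$ by $JQ(M)=\gamma\phi(L+1)$. Then $JQ(M)\le Q(L)$, so $M\ge L$. Let
$$\mathcal B=[-B,M]^J\times[-B,L],\qquad \mathcal K=\{(y,h)\in\mathcal B:h\le H(y)+\gamma\}.$$
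Truncating coordinates at $M$ has little effect:
$$h\in[-B,L],\quad h\le H(y)\quad\Longrightarrow\quad(\min\{y,M\},h)\in\mathcal K.\tag{7}$$
Indeed, $y_i\ge H(y)\ge-B$, and truncation increases $1-F$ by at most $JQ(M)\le Q(h-\gamma)-Q(h)$.

**Theorem III.6.** *Given $(y,h)\in\mathcal B$, a procedure using $\mathrm{poly}(n,J,L,G,1/\tau,\ln(1/\delta))$ samples and operations does one of the following with probability at least $1-\delta$:*

1. *It accepts, and $h\le H(y)+\tau$.*
2. *It returns a half-space that contains $\mathcal K$ and lies at distance at least $d=\gamma/(JG)$ from $(y,h)$.*

*Proof.* *Derivatives.* The function $F$ is continuous, and
$$F(y)=\int_{-\infty}^{y_i}\phi(s)q_i(s)\,ds,\qquad q_i(s)=\mathbb P(\zeta_k\le y_k\ \forall k\ne i\mid\zeta_i=s).$$
After merging, $q_i$ can jump only at $s=-y_k$ for a row with $\zeta_k=-\zeta_i$. If $F(y)>0$, this point is strictly below $y_i$. Thus, on the open set $\{F>0\}$,
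$$\partial_iH(y)=\frac{\phi(y_i)}{\phi(H(y))}\,q_i(y_i).\tag{8}$$
A concave function with all partial derivatives is differentiable. Since $y_i\ge H(y)$, we have $0\le\partial_iH\le G$ wherever $H\ge-B-1$. In particular, $\bar H=\max\{H,-B-1\}$ is $G$-Lipschitz in the $\ell_1$ norm.

*Estimates.* On $[-B-1,\infty)$ we have $|(\ln Q)'|\ge\phi(B+1)=\phi(0)/G$. An ALOE estimate of $1-F=Q(H)$ with relative error of order $\beta/G$ therefore gives $\bar H$ within $\beta$. Sampling conditionally on $\zeta_i=y_i$ gives $q_i(y_i)$ within $\beta$. If $-B-1\le H\le L$, formula (8) then gives nonnegative estimates of $\partial_iH$ with error $O(GL\beta)$. Below, $\beta\le\gamma$ is a sufficiently small inverse polynomial.

*Procedure.* Estimate $\bar H$ at the points $y+ld\mathbf 1$ for $l=0,1,\dots$. Stop at the first point $\bar y$ whose estimate is at least $h-7\gamma$. This happens at the latest when all coordinates reach $M$, because then $H\ge L$. So the number of steps is polynomial, and $\|\bar y-y'\|_\infty\le5M$ for all $y'\in[-B,M]^J$.

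At the stopping point, $H(\bar y)\ge h-8\gamma=h-\tau$. If $l=0$, accept.

Otherwise, the preceding point has $\bar H<h-6\gamma$, and the Lipschitz bound gives $H(\bar y)\le h-5\gamma$. Compute $\hat g\ge0$ with $\|\hat g-\nabla H(\bar y)\|_1\le\gamma/(5M)$. For every $(y',h')\in\mathcal K$, concavity and $\bar y\ge y$ give
$$h'\le H(\bar y)+\hat g^\top(y'-\bar y)+2\gamma\le h-3\gamma+\hat g^\top(y'-y).$$
The point $(y,h)$ violates the resulting inequality by $3\gamma$. Its distance to the half-space is at least $3\gamma/(2+JG)\ge d$. A union bound over the estimates completes the proof. ∎

For the parameters of Section III-C, $G\le e\,\varepsilon^{-2}$ and $L^2\le2\ln(1/(\varepsilon\eta))$. The procedure is thus polynomial in $1/\varepsilon$ and $\ln(1/\eta)$.

### E. Global Optimization with Importance Sampling

Fix a profile $a$. At each node that is not lost, introduce a vector $y_j$ bounded above by the normalized right-hand sides $z(u,t_j)$, and require $(y_j,h_j)\in\mathcal B$. Collect all pairs $(y_j,h_j)$ in a vector $v$. Its norm is at most a number $D$ that is polynomial in $J$, $1/\varepsilon$ and $\ln(1/\eta)$.

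Let $Z$ be the polytope of pairs $(u,v)$ defined by these constraints, the rows with zero variance, the ranges of the $h_j$, inequality (5), and $u\in U$. Let $\Gamma\ge\kappa$ bound the variation of the cost over $U$. Starting from $\mu=\Gamma/D^2$ and $c^*=+\infty$, repeat:

1. Minimize $\mathrm{cost}(u)+\mu\|v\|^2$ over $Z$, and call the value $V$. Stop if $Z$ is empty or $V>c^*+\mu D^2$.
2. Apply Theorem III.6 to each $(y_j,h_j)$. If a half-space is returned, add it to the constraints of $Z$ and go to Step 1.
3. Otherwise record $u$ and set $c^*=\mathrm{cost}(u)$. Stop if $\mu D^2\le\kappa$. If not, halve $\mu$ and go to Step 1.

The algorithm runs this loop for every $a\in\mathcal A$ and returns the cheapest recorded dispatch, if there is one.

**Theorem III.7.** *Let $\eta,\varepsilon\in(0,1/2]$, $\delta\in(0,1)$ and $\kappa>0$. Run the algorithm with $(1-\varepsilon)\eta$ and $\varepsilon/25$ in place of $\eta$ and $\varepsilon$. With probability at least $1-\delta$, any returned dispatch $\bar u$ satisfies*
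$$R(\bar u)\le\eta,\qquad \mathrm{cost}(\bar u)\le\mathrm{OPT}((1-\varepsilon)\eta)+\kappa,$$
*and a dispatch is returned whenever $X((1-\varepsilon)\eta)\ne\emptyset$. The number of samples, the number of arithmetic operations, and the number and size of the convex quadratic programs are at most*
$$\exp\!\big(O(\varepsilon^{-1/4}\ln^2(1/\varepsilon))\big)\cdot\mathrm{poly}\big(\text{input size},\ln(1/\eta),\ln(1/\delta),\ln(\Gamma/\kappa)\big).$$

*Proof.* Suppose that all calls to Theorem III.6 succeed.

*Feasibility.* Since $H$ is monotone, a recorded dispatch satisfies the relaxed form of (4). By Theorem III.5, its risk is at most $e^{8\varepsilon/25}(1-\varepsilon)\eta\le\eta$.

*Cost.* Let $c_a$ be the infimum of the cost over $C_a$. By (7), every $u\in C_a$ extends to a point of $Z$ with all $(y_j,h_j)\in\mathcal K$. No cut removes this point. If $C_a$ is nonempty, then $Z$ stays nonempty and $V\le c_a+\mu D^2$ throughout. Stopping in Step 1 gives $c^*<c_a$, and stopping in Step 3 gives $c^*\le V\le c_a+\kappa$. The sets $C_a$ cover $X((1-\varepsilon)\eta)$, which proves the cost bound.

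*Iterations.* Fix $\mu$. If $(u,v)$ is the minimizer in Step 1, every $(u',v')\in Z$ has objective at least $V+\mu\|v'-v\|^2$. Each cut therefore increases $V$ by at least $\mu d^2$.

For the initial $\mu$, the value $V$ stays in an interval of length $2\mu D^2$. After a halving, $V$ starts at no less than $c^*-\mu D^2$, and the loop stops once it exceeds $c^*+\mu D^2$. Each value of $\mu$ thus takes at most $2D^2/d^2+2$ iterations, and there are $O(1+\ln(\Gamma/\kappa))$ values.

Multiply by $|\mathcal A|$, cap the number of calls at the resulting bound, and divide $\delta$ equally among them. ∎

The algorithm also runs in finite precision. Increase $L$ slightly so that $\sigma L$ is rational, and store the $y_j$ in unnormalized units. For rational input, the constraints involving $u$ are then rational. All other coefficients, including those of the cuts, can be rounded to polynomially many digits within the tolerances above. Rational convex quadratic programs are solvable in polynomial time [25].

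## IV. Hard Test Cases

We now show that the dependence on $\varepsilon$ cannot be substantially improved. The test cases are DC grids with two independent Gaussian loads. Their deterministic constraints are only power balance, bounds on set points, $\alpha\ge0$, and $\alpha_i=0$ at buses without regulating units. Fix $\eta\in(0,1/2]$. Constants in this section may depend on $\eta$.

### A. Grid Realization

**Lemma IV.1.** *Let $a_1^\top p,\dots,a_J^\top p$ be rational linear forms of balanced injections at $n$ terminal buses. In polynomial time, one can construct a grid with positive susceptances in which each form is a positive multiple of a line flow. The grid has $2J$ additional buses, all with zero injection.*

*Proof.* Since $\mathbf 1^\top p=0$, we may assume that $\mathbf 1^\top a_k=0$ and $\|a_k\|_\infty\le1/2$. Let $s=1/(4J)$. For each $k$, add buses $k^+$ and $k^-$ joined by a line of unit susceptance. Connect $k^\pm$ to terminal $i$ with susceptance $s(1\pm a_{ki})$.

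Let $\theta$ be the vector of terminal phase angles. Subtracting the balance equations at $k^+$ and $k^-$ gives
$$(sn+2)(\theta_{k^+}-\theta_{k^-})=2s\,a_k^\top\theta .$$
Eliminating the new buses by a Schur complement replaces them with lines between terminals, each of susceptance between $0$ and $2sJ=1/2$. Add direct lines so that every pair of terminals has total susceptance $1$. Then $p=n\theta-(\mathbf 1^\top\theta)\mathbf 1$, and so $a_k^\top\theta=a_k^\top p/n$. ∎

### B. Construction

Take a CNF formula with $\nu$ variables and at most three literals per clause. Index coordinates by literals $\ell$, and let
$$Y=\Big\{y\in[0,1]^{2\nu}:\ y_\ell+y_{\neg\ell}=1,\quad \sum_{\ell\in\text{clause}}y_\ell\ge1\text{ for every clause}\Big\}.$$
Put $N=4\nu$. Choose a positive integer $t_0$ with $2Q(t_0)+Q((t_0-1)/\sqrt2)<\eta/2$, and let $t_+=t_0+1$. Fix a rational $\beta$ with $0<\beta\le\Phi(-3)\phi(t_+)$. The number $t_-\in[-t_0,0]$ is chosen later.

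Define $g(t)=t_0-1-t$ for $t\le t_0$. On $[t_0,t_+]$, let $g$ interpolate $t_0-1-t-(t-t_0)^2/2$ linearly on $N$ equal segments. Give each literal two consecutive segments, and let $\Lambda_\ell$ be the tent function of height one supported on them. For heights $0<\lambda_\ell\le\lambda:=\beta/(2N^2)$, put
$$g_y=g+\sum_\ell\lambda_\ell y_\ell\Lambda_\ell .$$
The slope of $g$ drops by $1/(2N)$ at $t_0$ and by $1/N$ at later knots. The tents change each slope by at most $1/(2N)$. Hence $g_y$ is concave and equals the minimum of its affine pieces.

Write the piece on segment $i$ as $e_i(t)+d_i(y,t)$, where $e_i$ is the piece of $g$, and set
$$P_i(y,t)=t/N+d_i(y,t)/\beta .$$
This function is affine in each argument. Its slopes $\bar\alpha_i$ in $t$ are positive and sum to one.

The grid has $N$ regulating units with outputs $p_i=x_i+\alpha_iT$, and non-regulating units with outputs $y_\ell$ and $y_0$. The two random injections are $(S-T)/2$ and $-(S+T)/2$, where $S,T$ are independent standard normal variables. The security limits are
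$$y\in Y,\qquad y_0=-\sum_\ell y_\ell-\sum_iP_i(y,0),\tag{9a}$$
$$P_i(y,t_-)\le p_i\le P_i(y,t_+),\qquad 1\le i\le N,\tag{9b}$$
$$S\le t_0-1-T,\qquad S\le e_i(T)+\beta(p_i-T/N),\qquad 1\le i\le N.\tag{9c}$$
All of them are affine in the injections. For $y\in Y$, call the dispatch with $p_i=P_i(y,T)$ *ideal*. It satisfies (9) with probability
$$A(y)=\int_{t_-}^{t_+}\Phi(g_y(t))\phi(t)\,dt .$$

**Lemma IV.2.** *Every dispatch with non-regulating outputs $y\in Y$ satisfies (9) with probability at most $A(y)$.*

*Proof.* We may assume that (9a) holds and that (9b) holds for some value of $T$. By (9a) and power balance, the affine functions $E_i(t)=x_i+\alpha_it-P_i(y,t)$ sum to zero. Summing (9b) over $i$ shows that (9b) holds exactly on an interval $[t'_-,t'_+]\subset[t_-,t_+]$. Let $\Delta$ be the difference between the lengths of these intervals.

At $t'_+$ we have $E_i\le\bar\alpha_i(t_+-t'_+)$. Since the $E_i$ sum to zero and the $\bar\alpha_i$ sum to one, $|E_i(t'_+)|\le\Delta$. The same bound holds at $t'_-$, and hence between the two points. So (9c) implies $S\le g_y(T)+\beta\Delta$ there.

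This shift gains probability at most $\beta\Delta$. Shortening the interval loses at least $\beta\Delta$, because the integrand of $A(y)$ is at least $\beta$. ∎

**Lemma IV.3.** *Rational heights $\lambda_\ell$ can be computed in polynomial time so that, uniformly in $y\in Y$,*
$$A(y)=A^*-\Theta(N^{-5})\sum_\ell y_\ell(1-y_\ell)+O(N^{-5}),\tag{10}$$
*where $A^*$ does not depend on $y$. Neither the heights nor $A^*-A(0)$ depend on $t_-$.*

*Proof.* The tents have disjoint interiors, so
$$A(y)=A(0)+\sum_\ell s_\ell(\lambda_\ell y_\ell),\qquad s_\ell(v)=\int\big[\Phi(g+v\Lambda_\ell)-\Phi(g)\big]\phi\,dt .$$
For $v\in[0,\lambda]$, the relevant arguments of $\Phi$ lie in $[-5/2,-1/2]$, where $\Phi'$ and $\Phi''$ are positive. Hence $s_\ell'$ and $s_\ell''$ are both $\Theta(1/N)$.

Let $\omega=\min_\ell s_\ell(\lambda)$. By quadrature and bisection, find $\lambda_\ell=\Theta(\lambda)$ with $|s_\ell(\lambda_\ell)-\omega|\le N^{-6}$. The bounds on $s_\ell''$ give
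$$s_\ell(\lambda_\ell y_\ell)=y_\ell s_\ell(\lambda_\ell)-\Theta(\lambda^2/N)\,y_\ell(1-y_\ell).$$
Since $\sum_\ell y_\ell=\nu$, summation gives (10) with $A^*=A(0)+\nu\omega$. ∎

To realize (9) by line limits, add two terminals with fixed injections $\pm1$, which supply the constant terms. Replace each affine inequality $\psi(p)\le0$ by $|\psi(p)+M'|\le M'$ and apply Lemma IV.1. Take $M'$ and all other line and generator limits large enough that the added restrictions hold for ideal dispatches whenever $T\in[t_-,t_+]$ and $|S|\le N$. No risk decreases, and the risk of an ideal dispatch increases by at most $2Q(N)=O(N^{-5})$.

### C. Lower Bounds

The randomized exponential time hypothesis (ETH) states, after sparsification [28], that no randomized algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$.

We also use the PCP theorem of Dinur [26] with the occurrence reduction of [27]. Together they transform such a formula, in polynomial time, into one with $\nu\le m\,\mathrm{polylog}\,m$ variables. Each clause has at most three literals, and each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates $\Omega(\nu)$ clauses of the new formula.

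**Theorem IV.4.** *Fix $\eta\in(0,1/2]$, and consider DC grids with two independent Gaussian loads.*

1. *It is NP-hard to distinguish $X((1-\varepsilon)\eta)\ne\emptyset$ from $X(\eta)=\emptyset$ when $1/\varepsilon$ is polynomial in the grid size.*
2. *Under the randomized ETH, no algorithm attains the guarantee of Theorem III.7 in time $\exp(O(\varepsilon^{-c}))\,\mathrm{poly}(\text{input size})$ with a constant $c<1/4$.*
3. *Unconditionally, for all small $\varepsilon$ there are instances with $\chi(\eta,\varepsilon)\ge\exp(\Omega(\varepsilon^{-1/4}))$.*

*Proof.* Apply the construction to the transformed formula. Take $N$ large and $\varepsilon=c_0N^{-4}$, with $c_0$ a small constant.

The quantity $1-A^*$ is increasing and Lipschitz in $t_-$. It is below $\eta/2$ at $t_-=-t_0$ and above $1/2$ at $t_-=0$. By bisection, choose a rational $t_-$ such that
$$1-A^*=(1-2\varepsilon)\eta+O(N^{-5}).$$
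If the formula is satisfiable, (10) shows that the corresponding ideal dispatch has risk at most $(1-\varepsilon)\eta$.

Suppose that it is unsatisfiable. A dispatch with $y\notin Y$ has risk one. For $y\in Y$, round $y$ to a nearest assignment. Every violated clause contains a literal with $y_\ell\in[1/3,1/2]$. Since occurrences are bounded, $\sum_\ell y_\ell(1-y_\ell)=\Omega(N)$. By Lemmas IV.2 and IV.3, every dispatch has risk at least $(1-2\varepsilon)\eta+\Omega(N^{-4})$. This exceeds $\eta$ for small $c_0$, which proves the first claim.

An algorithm as in the second claim, run with zero cost, would decide 3-SAT in time $\exp(O(N^{4c}))\,\mathrm{poly}(m)=2^{o(m)}$.

For the third claim, use no clauses. Choose $2^{\Omega(\nu)}$ assignments at pairwise Hamming distance at least $\nu/4$. Their ideal dispatches lie in $X((1-\varepsilon)\eta)$. The midpoint of any two has $\sum_\ell y_\ell(1-y_\ell)\ge\nu/8$, so it lies outside $X(\eta)$. No convex subset of $X(\eta)$ contains two of them. ∎

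## V. Extensions

### A. Log-Concave Fluctuations

Ehrhard's inequality is a Gaussian statement, but the convex decomposition extends to all log-concave laws. These include linear images of independent Laplace, logistic and uniform errors.

**Theorem V.1.** *For every log-concave law of $\xi$, every grid and all $\eta,\varepsilon\in(0,1/2]$,*
$$\chi(\eta,\varepsilon)\le\exp\big(O(\varepsilon^{-1/2}\ln^2(1/\varepsilon))\big).$$
*For small $\varepsilon$, there are instances with $\eta=\Theta(\varepsilon)$ and $\chi(\eta,\varepsilon)\ge\exp(\Omega(\varepsilon^{-1/2}))$.*

*Proof.* Let $T=-\mathbf 1^\top\xi$. If $T$ is constant, $X(\eta)$ is convex by Prékopa's theorem. Otherwise, use $T$ as one coordinate on the affine hull of the support of $\xi$, and let $f$ be its density. Let $f_u(t)$ be the integral of the joint density over the secure part of the slice $T=t$. By Prékopa's theorem, $f_u(t)$ is log-concave in $u$ and in $t$ separately. Put $F_u=f_u/f$.

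*Convex upper bounds.* For a weight function $w:\mathbb R\to[0,1]$, define
$$R_w(u)=\int\big[1-w+w\ln(w/F_u)\big]f\,dt ,$$
where the logarithmic term is zero if $w=0$. This function is convex in $u$.

The integrand exceeds $1-F_u$ by $F_u-w+w\ln(w/F_u)\ge0$, so $R_w\ge R$. The excess equals $F_u$ where $w=0$, and it is at most $(w-F_u)^2/F_u$ where $F_u>0$. In particular, it is $O(\varepsilon)(1-F_u)$ wherever
$$F_u\le w\le e^{2\varepsilon}F_u.\tag{11}$$
After rescaling $\eta$ and $\varepsilon$, it suffices to find a list of weights such that each $u\in X(\eta)$ has $R_w(u)\le(1+O(\varepsilon))\eta$ for some member.

*The central region.* Let $m(t)=\min\{\mathbb P(T\le t),\mathbb P(T>t)\}$. A log-concave density is a concave function of the quantile level [29]. So if $t,t'$ have levels $q,q'$, then
$$f(t')\ge f(t)\min\{q'/q,\ (1-q')/(1-q)\}.\tag{12}$$
Let $\rho=1-F_u(t)$. On at least one side of $t$ we have $f_u\le f_u(t)$. At probability distance $s<\rho\,m(t)$ on that side, (12) gives $1-F_u\ge\rho-s/m(t)$. Integrating yields $R(u)\ge\rho^2m(t)/2$. Hence $F_u\ge1-\varepsilon$ where $m\ge2\eta/\varepsilon^2$, and $w=1$ satisfies (11) there.

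*The tails.* Where $m<\varepsilon\eta$, set $w=0$. The total excess there is at most $2\varepsilon\eta$.

Two intervals remain, one on each side of the median. Each has probability at most $2\eta/\varepsilon^2$, and by (12), $f$ varies on it by a factor at most $2/\varepsilon^3$. Rescale such an interval to $[0,1]$, let $f^*$ be the maximum of $f$ on it, and put $\psi=\ln(f^*/f_u)$. This function is convex and nonnegative.

Let $B=6\ln(1/\varepsilon)$. Outside the interval $I=\{\psi\le B\}$ we have $F_u\le2\varepsilon^3$, so setting $w=0$ there adds at most $4\varepsilon\eta$. Shrink $I$ at each end by between $\varepsilon^6$ and $2\varepsilon^6$, making its endpoints multiples of $\varepsilon^6$. Setting $w=0$ on the removed part adds at most $16\varepsilon\eta$.

On what remains, if anything, $\psi$ is $B\varepsilon^{-6}$-Lipschitz. Lemma III.4 gives an approximant $\hat\psi$ with error at most $\varepsilon$, and
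$$w=\min\{1,\ f^*e^{\varepsilon-\hat\psi}/f\}$$
satisfies (11). Counting the endpoints and approximants proves the upper bound.

*The lower bound.* Use the construction of Section IV with no clauses, $t_-=t_0$ and a constant $\beta\le e^{-6}$. Give $(T,S)$ the log-concave density proportional to $e^s$ on
$$\{t_0\le t\le t_+,\ s\le g(t)+\lambda\}.$$
The integrand of $A(y)$ becomes $e^{g_y}/Z_0$, where the normalizing constant $Z_0$ lies in $[e^{-3},1]$.

In Lemma IV.2, the gain is now at most $e^3\beta\Delta$ and the loss is at least $e^{-3}\Delta$, so the lemma still holds. Lemma IV.3 holds with the exponential in place of $\Phi$. The grid realization adds risk $O(e^{-N})$.

For an integer $y$, the conditional probability of security is $e^{g_y-g-\lambda}$. It is at least $e^{-\lambda}$ everywhere and equals $e^{-\lambda}$ on half of the interval. Hence $1-A^*=\Theta(N^{-2})$, while the midpoints in Theorem IV.4 still have excess risk $\Omega(N^{-4})$. This gives $\chi\ge2^{\Omega(N)}$ with both $\eta$ and $\varepsilon$ of order $N^{-2}$. ∎

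### B. Several Control Areas or Periods

Suppose that generators respond to $k$ Gaussian signals, as with $k$ control areas or in the $k$-period model of [10]. Security is again an event $\zeta\le z(u,T)$ with $z$ affine in each argument. Now $T\sim\mathcal N(0,I_k)$, independent of the Gaussian vector $\zeta$. We consider all problems of this form.

**Theorem V.2.** *Fix $k\ge2$, let $\eta\le1/4$, and put $E=\varepsilon^{-1}\ln(1/\eta)$. The guarantee of Theorem III.7 can be attained with the exponential factor replaced by $\exp(E^{k/2}\,\mathrm{polylog}\,E)$. For all sufficiently small $\varepsilon$ and $\eta$, some instances have $\chi(\eta,\varepsilon)\ge\exp(\Omega(E^{(k-1)/2}))$.*

*Proof.* Choose $L=O(\sqrt{\ln(1/(\varepsilon\eta))})$ so that the Gaussian measure in $\mathbb R^{k+1}$ outside the ball of radius $L/2$ is at most $\varepsilon\eta/2$. Let $\vartheta=\varepsilon/(4L^2)$, $r=Q^{-1}(\eta)$ and $\tau=\vartheta r/4$.

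For $u\in X((1-\varepsilon)\eta)$, let $K$ be the intersection of the closed convex set $K_u=\{(t,s):s\le h_u(t)\}$ with the ball of radius $L$. As in Lemma III.1, $K$ contains the ball of radius $r$.

A convex body in the unit ball of $\mathbb R^{k+1}$ is within Hausdorff distance $\beta$ of a polytope with $O(\beta^{-k/2})$ vertices [30]. Hence some polytope $\Pi$ lies within distance $\tau$ of $(1-\vartheta/2)K$ and has
$$O\big((L/\tau)^{k/2}\big)\le E^{k/2}\,\mathrm{polylog}\,E$$
vertices, all on a fixed grid with step of order $\tau$. Let $\Pi^-$ be $\Pi$ shifted down by $\tau$ in the last coordinate. Comparing support functions gives $\Pi\subset K$ and $\Pi^-\supset(1-\vartheta)K$. A change of variables then yields
$$1-\mathbb G(\Pi^-)\le e^{\vartheta L^2}R(u)+\varepsilon\eta/2\le(1-\varepsilon/4)\eta .$$

Enumerate the grid polytopes in the ball of radius $L$ with at most this many vertices. Estimate $1-\mathbb G(\Pi^-)$ within $\varepsilon\eta/8$ by quadrature, and keep those whose estimate is at most $(1-\varepsilon/8)\eta$. For each kept polytope, impose $s\le H(z(u,t))$ at every vertex $(t,s)$, and run the loop of Section III-E with $B=L$.

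These convex programs cover $X((1-\varepsilon)\eta)$. A recorded dispatch has $K_u\supset\Pi^-$, so its risk is at most $\eta$. The quadrature and the constant $G$ cost $\mathrm{poly}(1/(\varepsilon\eta))$, which is within the stated bound because $k\ge2$.

For the lower bound, let $\omega=c_1E^{-1/2}$ with $c_1$ a large constant. Take an even number $N=\Theta(\omega^{1-k})$ of unit vectors $v_i\in\mathbb R^k$ at pairwise angles above $2\omega$. Let $\rho$ satisfy $\mathbb P(\|T\|>\rho)\in[\eta/2,\eta]$. The caps $\{\|t\|\le\rho,\ v_i^\top t>\rho\cos\omega\}$ are disjoint and have a common probability $q$. For small $\varepsilon$,
$$Nq=\Theta(\rho^k\omega^2e^{-\rho^2/2})=\Theta(c_1^2\varepsilon\eta).$$
Impose the limits $u_i(v_i^\top T-\rho\cos\omega)\le0$ for $u\in[0,1]^N$. Add fixed limits that confine $T$ to a fine polyhedral approximation of the ball. Up to an arbitrarily small error,
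$$R(u)=\mathbb P(\|T\|>\rho)+q\,|\mathrm{supp}\,u| .$$
Adjust $\rho$ so that supports of size $N/2$ have risk just below $(1-\varepsilon)\eta$. There are $2^{\Omega(N)}$ such supports whose pairwise unions have size at least $0.6N$. For large $c_1$, the midpoints of their indicator vectors have risk above $\eta$. ∎

Thus a bound on $\chi$ that is independent of the risk level holds for one AGC signal and fails for two.

## VI. Conclusion

We determined the approximation complexity of Gaussian JCC-OPF with optimized participation factors. For every fixed relative accuracy in risk, importance sampling solves the problem globally in time polynomial in the grid size and $\ln(1/\eta)$. The dependence on accuracy is exponential in $\varepsilon^{-1/4}$ up to logarithmic factors, and the exponent is optimal under the randomized ETH.

These are worst-case results: the polynomial factors were not optimized, and we have not tested the algorithm numerically. For general log-concave laws, we bounded the number of convex programs but not the time needed to solve them. For $k\ge2$ signals, the exponent remains undetermined between $(k-1)/2$ and $k/2$.
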